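# Matching the Hardest Partial Product: Convex Bounds with Optimal Constants for Matrix Multiplication Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix product is a sum of $n$ outer products, and a recent convex program bounds the error of the best weighted selection of $k$ of them. That bound can exceed the optimum by an arbitrary factor. We give a polynomial-time convex bound that also satisfies a reverse inequality. The comparison is with the largest optimal $k$-term error over all partial products of the given instance. For nonnegative weights, our bound is at most $4+\varepsilon$ times this quantity at a budget of $O(\varepsilon^{-3}k\log(en/k))$ terms. For weights with a fixed upper limit, the factor is $1+\varepsilon$ at a budget of $O(k/\varepsilon)$. A deterministic rounding procedure finds weights that meet the bound. The constant $1$ is optimal. Unless SAT has randomized quasi-polynomial algorithms, the constant $4$ is also optimal, and unrestricted real weights admit no constant at all.

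**Keywords:** Matrix Multiplication Approximation, Sparse Approximation, Hereditary Guarantees, Semidefinite Programming, Hardness of Approximation

## 1 Introduction

Many computations in machine learning reduce to a product $AB^\top=\sum_{j=1}^n a_jb_j^\top$ with a large inner dimension. Approximate Matrix Multiplication (AMM) keeps a few of these terms and reweights them (Drineas et al., 2006). To judge such a method, one needs to know how small the error of $k$ terms can be. This optimum is NP-hard to compute.

The paper *Unveiling the Hidden Structure*, cited below as UHS, bounds the optimum from above by convex quadratic programs. Its main result, Theorem 4.1, allows the weights to lie in any interval containing zero. Other upper bounds follow from recent work on quadrature and sparsification. None of them has a converse on the instance at hand, so a large value may reflect either a difficult product or a weak bound.

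We construct a bound whose large values prove that some partial product is difficult. Our contributions are:

- An upper bound for every weight interval allowed in UHS, computed from two semidefinite and two quadratic programs and met by deterministic rounding.
- A reverse inequality for every interval other than $\mathbb R$, with constant $1+\varepsilon$ if the interval is bounded above and $4+\varepsilon$ otherwise.
- A reduction showing that the constant $4$ cannot be lowered, that $\mathbb R$ must be excluded, and that partial products are needed in the comparison.

Section 2 sets up the problem, and Section 3 discusses earlier work. Section 4 states the results, and Section 5 separates the new bound from existing ones. Appendix A contains the proofs.

## 2 Problem Formulation

### 2.1 Sparse Approximation with Interval Constraints

Let $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{p\times n}$, and let $G=(A^\top A)\circ(B^\top B)$ be their interaction matrix. Fix a factorization $G=Z^\top Z$, for example $Z=G^{1/2}$, and write $z_1,\dots,z_n$ for the columns of $Z$. By Lemma 2.1 of UHS,

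$$f(x):=\Big\|AB^\top-\sum_j x_ja_jb_j^\top\Big\|_F^2=\|Z(\mathbf 1-x)\|^2 .$$

Throughout, $K=\Omega^n$, where $\Omega\subseteq\mathbb R$ is a closed interval with endpoints $-\eta$ and $\xi$, and $\eta,\xi\in[0,\infty]$. The optimal $k$-term error is

$$v_k^*(K,G)=\min\{f(x):x\in K,\ \|x\|_0\le k\}.$$

Vector norms are Euclidean unless marked otherwise, and $\mathbf 1_T$ is the indicator vector of $T\subseteq[n]$.

### 2.2 The Hereditary Error $h_k^*$

Each $T\subseteq[n]$ defines a partial product $\sum_{j\in T}a_jb_j^\top$. Its interaction matrix is the principal submatrix $G_T$.

**Definition 2.1.** *The hereditary $k$-term error is*

$$h_k^*(K,G)=\max_{T\subseteq[n]}\ \min\big\{\|Z(\mathbf 1_T-x)\|^2:\ x\in K,\ \operatorname{supp}x\subseteq T,\ \|x\|_0\le k\big\}.$$

Call a bound *monotone* if it cannot increase when terms are deleted from the product. Then $h_k^*$ is the smallest monotone upper bound on $v_k^*$. A comparison with $h_k^*$ is therefore a comparison with all monotone bounds at once, whether or not they can be computed.

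## 3 Related Work

**Averaging Bounds.** Let $y_S$ agree with $y$ on $S$ and vanish elsewhere. The bound of UHS can be written as

$$u_k^*(K,G)=\min_{0\le s\le k}\ \min_{y\in K}\ \mathbb E_{|S|=s}\,f(y_S),\tag{1}$$

where $S$ is a uniformly random $s$-subset. Importance sampling (Drineas et al., 2006) uses unequal probabilities and unbiased weights. Wang & Li (2026) determine the sharp worst-case covariance of unbiased sparsification that preserves given linear statistics.

**Spectral Bounds.** Our problem is kernel quadrature on $[n]$ with kernel $G$. Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\varphi_1,\varphi_2,\dots$ be the eigenvalues and orthonormal eigenvectors of $G$. Belhadji et al. (2020, Theorem 1) show that volume sampling with optimal real weights has expected error

$$\sum_l\lambda_l\,\frac{e_k(\lambda_{-l})}{e_k(\lambda)}\,\langle\mathbf 1,\varphi_l\rangle^2 .\tag{2}$$

Here $e_k$ is the elementary symmetric polynomial, and $\lambda_{-l}$ omits $\lambda_l$. For nonnegative weights, Neumayer et al. (2026, Theorem 1.4) improve on Hayakawa et al. (2022) and obtain, with an absolute constant $C$,

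$$v_k^*(\mathbb R_+^n,G)\le\frac nj\sum_{l>j}\lambda_l\qquad(k\ge Cj).\tag{3}$$

This has the optimal order in the worst case, but it can be far from the optimum on a given instance.

**Hereditary Guarantees and Hardness.** Maximizing over subsets comes from discrepancy theory (Lovász et al., 1986). Bansal (2010) and Larsen (2019) compute colorings within logarithmic factors of hereditary discrepancy. Those results concern signs rather than sparse weights. Foster et al. (2015) prove that sparse regression stays hard when both sparsity and accuracy are relaxed. Our reduction starts from their result and makes its solutions survive the deletion of columns.

**Positioning Our Work.** We bring the hereditary benchmark to $k$-term approximation and determine the best efficiently achievable constant for each fixed weight interval. To our knowledge, no earlier computable bound has such a guarantee. The standard tools used in the proofs are credited where they appear.

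## 4 Main Results

We first choose about $r$ directions to discount, and then penalize each weight by the remaining size of its term. For an integer $r\ge1$, let

$$\mathcal W_r=\{W:\ 0\preceq W\preceq I,\ \operatorname{Tr}(I-W)\le r\}.$$

This is the usual convex relaxation of the projections of corank at most $r$ (Varadarajan et al., 2007). Let $W_1$ and $W_2$ be any minimizers of the respective semidefinite programs

$$\sigma_r=\min_{W\in\mathcal W_r}\ \max_i\ z_i^\top Wz_i,\tag{SDP-1}$$

$$\omega_r=\min\{\operatorname{Tr}D:\ W\in\mathcal W_r,\ D\text{ diagonal},\ Z^\top WZ\preceq D\}.\tag{SDP-2}$$

For $t\in\Omega$, put $\ell(t)=t/\xi$ if $t>0$, $\ell(t)=|t|/\eta$ if $t<0$, and $\ell(0)=0$, with $1/\infty=0$. The function $\ell$ is convex and takes values in $[0,1]$. Given $W\in\mathcal W_r$, set $\mu_i=(z_i^\top Wz_i)^{1/2}$ and

$$q_r(W)=\min\Big\{f(y)+\frac2r\Big(\sum_i\mu_i|y_i|\Big)^2:\ y\in K,\ \sum_i\ell(y_i)\le r-1\Big\}.\tag{QP}$$

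Splitting $y$ into positive and negative parts turns this into a convex quadratic program. Our bound is

$$q_r^*(K,G)=\min\{q_r(W_1),\,q_r(W_2)\}.$$

### 4.1 An Upper Bound with a Converse

**Theorem 4.1** (Two-Sided Bound). *Let $G$ be positive semidefinite, let $k\in[n]$, and let $r\ge1$ be an integer. All quantities below refer to $(K,G)$.*

*(a) For every $\Omega$,*
$$v_{4r}^*\le q_r^*.$$
*A deterministic procedure with at most $n$ eigenvector computations turns the solution of (QP) into $x\in K$ with $\|x\|_0\le4r$ and $f(x)\le q_r^*$.*

*(b) If $\eta<\infty$, $0<\varepsilon\le1$ and $r\ge10^6(1+\eta)^2\varepsilon^{-3}k\log(en/k)$, then*
$$q_r^*\le(4+\varepsilon)\,h_k^*.$$

*(c) If $\xi<\infty$ and $r\ge16k$, then*
$$q_r^*\le\Big(1+\frac{32\xi^2k}{r}\Big)h_k^*.$$
*If in addition $\eta\le\xi$, then $q_r^*\le v_k^*+(32\xi^2k/r)\,h_k^*$.*

*Proof.* Part (a) follows from a walk that never increases a quadratic potential (Appendix A.1). For (b), we show that $\omega_r\le9h_k^*$ and then average the optimal approximations of partial products cut out by a random half-space (Appendices A.2 and A.3). Part (c) uses restricted invertibility (Appendix A.4). $\square$

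**Discussion and Interpretation.** The minimum of $u_{4r}^*$ and $q_r^*$ is never larger than the bound of UHS, and it satisfies (b) and (c). The bound $u_{4r}^*$ alone satisfies no inequality like (b), whatever the constant (Section 5).

For nonnegative weights, part (b) says that some partial product has optimal $k$-term error at least $q_r^*/(4+\varepsilon)$. This holds uniformly in the upper limit $\xi$ and needs no assumption on rank or conditioning. It also makes $q_r^*$ at most $4+\varepsilon$ times every monotone bound on $v_k^*$. The right side of (3) is one such bound, by eigenvalue interlacing.

### 4.2 Optimality of the Constants

No constant below $1$ is possible. For $G=I$ we have $h_k^*\le n$, while $v_{k'}^*\ge n-k'$ for every budget $k'$. The remaining limits are computational.

**Theorem 4.2** (Hardness). *Assume that SAT has no randomized quasi-polynomial algorithm. Fix $c\ge1$ and $0<\varepsilon\le1$. In each case below, no randomized polynomial-time algorithm can, for all rational $A,B$ and all $k$, output with probability at least $2/3$ a number $U$ satisfying*
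$$v^*_{\lceil k\log^cn\rceil}(K,G)\le U\le\Theta .$$

*(a) $\Omega=[-\eta,\infty)$ and $\Theta=(4-\varepsilon)\,h_k^*(K,G)$.*

*(b) $\Omega=\mathbb R$ and $\Theta=(\log^cn)\,h_k^*(K,G)$.*

*(c) $\Omega\supseteq\mathbb R_+$ and $\Theta=(\log^cn)\,v_k^*(K,G)$.*

*Proof.* One reduction gives all three statements. See Appendix A.5. $\square$

Part (c) explains why the benchmark is hereditary. Table 1 summarizes the rest.

| Fixed interval $\Omega$ | Ratio $q_r^*/h_k^*$ at most | Budget $4r$ | Ratio ruled out |
|---|---|---|---|
| Bounded above | $1+\varepsilon$ | $O(k/\varepsilon)$ | $1-\varepsilon$ |
| $[-\eta,\infty)$ | $4+\varepsilon$ | $O(\varepsilon^{-3}k\log(en/k))$ | $4-\varepsilon$ |
| $\mathbb R$ | no guarantee | — | any power of $\log n$ |

Table 1: The best efficiently achievable constants. The last column holds even with a budget of $k\log^cn$. Its last two entries use the assumption of Theorem 4.2.

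## 5 Analytical Validation: Separation from Existing Bounds

Let $4$ divide $n$, let $t\ge1$, and let $B$ be a single row of ones. Let the columns of $A$ be $n/4$ copies of $\sqrt t\,\mathbf e_1$, then $n/4$ copies of $\sqrt t\,\mathbf e_2$, and then $n/2$ further standard basis vectors.

**Proposition 5.1.** *Let $K=\mathbb R_+^n$ or $K=\mathbb R^n$. Let $r\ge2\cdot10^6\log(en/2)$ and $k=4r\le n/4$. Then $q_r^*\le5n/2$ for every $t$, whereas $u_k^*\to\infty$ as $t\to\infty$. For large $t$, the bounds (2) and (3) are at least $n^2/(8k)$. So is $\mathbb Ef(x)$ for every random $k$-sparse $x$ with $\mathbb Ex=\mathbf 1$.*

*Proof.* See Appendix A.6. $\square$

At a common budget of order $\log n$, the gain over UHS is thus unbounded. The gain over the spectral bounds and over all unbiased schemes is of order $n/\log n$.

**Limitations.** The constant $10^6$ has not been optimized, so Theorem 4.1(b) is informative only for large $n$. We do not know whether its logarithm is necessary. Like $u_k^*$, our bound requires $G$, and it serves as a benchmark rather than a fast multiplication method. We state results for exact solutions of the convex programs, which can be solved to any additive accuracy in polynomial time.

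# A Appendix: Proofs

In A.2–A.4 we write $h=h_k^*(K,G)$ and $L=k\log(en/k)$. For each $T\subseteq[n]$ we fix a minimizer $x^T$ of the inner problem in Definition 2.1, so that $\|Z(\mathbf 1_T-x^T)\|\le\sqrt h$.

## A.1 Proof of Theorem 4.1(a) (Rounding)

The procedure follows the pattern of Beck & Fiala (1981) and of pipage rounding (Ageev & Sviridenko, 2004). Fix any $W\in\mathcal W_r$ and any $y$ feasible for (QP), and let $R=\sum_i\mu_i|y_i|$.

**Starting point.** Define

$$t_i=\min\Big\{1,\ \frac{r\mu_i|y_i|}{R}+\ell(y_i)+\frac1n\Big\},\qquad c_i=\frac{y_i}{t_i},$$

omitting the first fraction if $R=0$. Then $\sum_it_i\le2r$. Since $t_i\ge\ell(y_i)$, we have $c_i\in\Omega$. Keep $c$ fixed, and for $t\in[0,1]^n$ consider

$$\Phi(t)=f(c\circ t)+2\sum_it_i(1-t_i)c_i^2\mu_i^2 .$$

At the starting point, the $i$th term of the sum vanishes if $t_i=1$. Otherwise it is at most $\mu_i^2y_i^2/t_i\le R\mu_i|y_i|/r$. Hence the initial value of $\Phi$ is at most $f(y)+2R^2/r$.

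**A concave direction.** Suppose that $J$ is a set of $2r+2$ indices with $0<t_i<1$. Let $Y$ have columns $c_iz_i$ for $i\in J$, and let $\Lambda=\operatorname{diag}(c_i^2\mu_i^2)_{i\in J}$. This is the diagonal part of $Y^\top WY$. We claim that some nonzero $\delta\in\mathbb R^J$ satisfies

$$\sum_i\delta_i=0,\qquad\|Y\delta\|^2\le2\,\delta^\top\Lambda\delta.\tag{4}$$

Suppose not. By compactness there is $\beta>0$ such that $\|Y\delta\|^2\ge2\delta^\top(\Lambda+\beta I)\delta$ whenever $\sum_i\delta_i=0$. By the Courant–Fischer theorem, $\widetilde Y=Y(\Lambda+\beta I)^{-1/2}$ has $2r+1$ singular values that are at least $\sqrt2$. Thus $\widetilde Y\widetilde Y^\top\succeq2\Pi$ for an orthogonal projection $\Pi$ of rank $2r+1$. Every diagonal entry of $\widetilde Y^\top W\widetilde Y$ is less than $1$, so

$$2r+2>\operatorname{Tr}(W\widetilde Y\widetilde Y^\top)\ge2\operatorname{Tr}(W\Pi)\ge2\big(2r+1-\operatorname{Tr}(I-W)\big)\ge2r+2 .$$

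This contradiction proves the claim. One eigenvector computation finds $\delta$.

**The walk.** Extend $\delta$ by zeros. The function $\alpha\mapsto\Phi(t+\alpha\delta)$ is a quadratic whose $\alpha^2$ coefficient is $\|Y\delta\|^2-2\delta^\top\Lambda\delta\le0$. Therefore one endpoint of the segment $\{t+\alpha\delta\}\cap[0,1]^n$ has potential at most $\Phi(t)$. Moving there preserves $\sum_it_i$ and reduces the number of fractional coordinates.

After at most $n$ moves, at most $2r+1$ coordinates are fractional. If there are none, $t$ has at most $2r$ nonzero entries. Otherwise at most $2r-1$ entries equal $1$. In both cases $x=c\circ t\in K$ has at most $4r$ nonzero entries, and

$$f(x)\le\Phi(t)\le f(y)+2R^2/r.\qquad\square$$

## A.2 Bounding (SDP-2) by the Hereditary Error

For a matrix $V$ with $n$ columns, let $P_S$ project onto the span of the columns indexed by $S$. Put $\Gamma_V(g)=\max_{|S|=k}\|P_Sg\|$.

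Let $g$ be a centered Gaussian vector with covariance at most $I$. Each $\|P_Sg\|$ has mean at most $\sqrt k$ and is a $1$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and the maximal inequality for $\binom nk\le e^L$ subgaussian variables give

$$\mathbb E\,\Gamma_V(g)\le\sqrt k+\sqrt{2L}\le\sqrt{6L}.\tag{5}$$

The next lemma combines this count of subspaces, familiar from nonlinear widths (Temlyakov, 1998), with hyperplane rounding (Goemans & Williamson, 1995).

**Lemma A.1.** *If $r\ge1500L$, then $\omega_r\le9h$.*

*Proof.* If $\operatorname{rank}Z\le r$, the projection onto the orthogonal complement of the range of $Z$ gives $\omega_r=0$. Assume that $\operatorname{rank}Z>r$.

**A feasible point.** The set $\mathcal C=\{ZXZ^\top:X\succeq0,\ X_{ii}=1\text{ for all }i\}$ is compact and convex. For $\lambda>0$, let $\Sigma_\lambda$ maximize $\log\det(\lambda I+\Sigma)$ over $\mathcal C$. It is unique by strict concavity, and hence continuous in $\lambda$. Put $W(\lambda)=\lambda(\lambda I+\Sigma_\lambda)^{-1}$. First-order optimality gives

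$$\operatorname{Tr}(W(\lambda)\Sigma)\le\operatorname{Tr}(W(\lambda)\Sigma_\lambda)=\lambda\operatorname{Tr}(I-W(\lambda))\qquad(\Sigma\in\mathcal C).\tag{6}$$

As $\lambda\to\infty$, we have $\operatorname{Tr}(I-W(\lambda))\to0$. As $\lambda\to0$, taking $\Sigma=ZZ^\top$ in (6) shows that $W(\lambda)$ tends to zero on the range of $Z$. So $\operatorname{Tr}(I-W(\lambda))>r$ for small $\lambda$. Choose $\lambda$ for which this trace equals $r$, and put $W=W(\lambda)\in\mathcal W_r$ and $V=W^{1/2}Z$.

Semidefinite duality and (6) yield

$$\min\{\operatorname{Tr}D:D\text{ diagonal},\ D\succeq V^\top V\}=\max\{\operatorname{Tr}(V^\top VX):X\succeq0,\ X_{ii}=1\}=\lambda r.$$

Consequently $\omega_r\le\lambda r$, and $\|V\mathbf 1_T\|^2\le\lambda r$ for every $T$.

**A difficult partial product.** Write $\Sigma_\lambda=ZXZ^\top$ with $X$ as in $\mathcal C$. Draw $\zeta\sim\mathcal N(0,X)$, and set

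$$T=\{i:\zeta_i>0\},\qquad g=V\zeta/\sqrt\lambda .$$

The covariance of $g$ is $I-W$, which is at most $I$ and has trace $r$. Since $\mathbb E[\zeta_j\mathbb 1_{\zeta_i>0}]=X_{ij}/\sqrt{2\pi}$,

$$\mathbb E\langle g,V\mathbf 1_T\rangle=\frac{\operatorname{Tr}(V^\top VX)}{\sqrt{2\pi\lambda}}=r\sqrt{\frac\lambda{2\pi}}.$$

Let $S$ be a $k$-set containing the support of $x^T$. As $W\preceq I$, we have $\|(I-P_S)V\mathbf 1_T\|\le\|V(\mathbf 1_T-x^T)\|\le\sqrt h$. Splitting the inner product along $P_S$ and $I-P_S$ gives

$$\langle g,V\mathbf 1_T\rangle\le\Gamma_V(g)\sqrt{\lambda r}+\|g\|\sqrt h .$$

Take expectations, use (5) and $\mathbb E\|g\|\le\sqrt r$, and divide by $\sqrt r$. We obtain

$$\sqrt h\ge\sqrt{\lambda r}\Big(\frac1{\sqrt{2\pi}}-\sqrt{\frac{6L}r}\Big)\ge\frac13\sqrt{\omega_r}.\qquad\square$$

## A.3 Proof of Theorem 4.1(b) (Weights Bounded Below)

Use $W=W_2$ in (QP), and let $V=W_2^{1/2}Z$. The constraint in (SDP-2) and Lemma A.1 imply

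$$\|Vu\|\le3\sqrt h\,\|u\|_\infty\qquad(u\in\mathbb R^n).\tag{7}$$

Write the $i$th column of $V$ as $\mu_i\nu_i$, where $\nu_i$ is a unit vector, chosen arbitrarily if $\mu_i=0$. Let $g$ be a standard Gaussian vector, let $\tau=\varepsilon/16$, and set

$$T=\{i:\langle g,\nu_i\rangle\ge\tau\}.$$

Every index belongs to $T$ with the same probability $\alpha$, and

$$\alpha\ge\frac12-\frac\tau{\sqrt{2\pi}}\ge\frac12\Big(1-\frac\varepsilon{20}\Big).$$

We evaluate (QP) at $y=\mathbb E[x^T]/\alpha$.

**Feasibility.** Since $x^T$ vanishes outside $T$, we have $y_i=\mathbb E[x_i^T\mid i\in T]\in\Omega$. By convexity,

$$\sum_i\ell(y_i)\le\frac1\alpha\,\mathbb E\sum_i\ell(x_i^T)\le\frac k\alpha\le r-1.$$

**Approximation error.** We have $\mathbf 1-y=\mathbb E[\mathbf 1_T-x^T]/\alpha$, so $f(y)\le h/\alpha^2$.

**Penalty.** Fix $g$, and let $x=x^T$. Write $|x|$ and $x^-$ for its entrywise absolute value and negative part. Then

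$$|x|=(x-\mathbf 1_T)+(\mathbf 1_T+2x^-),\qquad\|x^-\|_\infty\le\eta.$$

By (7),

$$\big\|V|x|\big\|\le\sqrt h+3(1+2\eta)\sqrt h\le6(1+\eta)\sqrt h.$$

The vector $x$ is $k$-sparse and supported in $T$. Therefore

$$\tau\sum_i\mu_i|x_i|\le\langle g,V|x|\rangle\le6(1+\eta)\sqrt h\;\Gamma_V(g).$$

Taking expectations and using (5), we get $\sum_i\mu_i|y_i|\le6(1+\eta)\sqrt{6Lh}/(\alpha\tau)$.

Combining these estimates with the assumption on $r$ gives

$$q_r^*\le\frac h{\alpha^2}\Big(1+\frac{432(1+\eta)^2L}{r\tau^2}\Big)\le\frac{4(1+\varepsilon/8)}{1-\varepsilon/10}\,h\le(4+\varepsilon)h.\qquad\square$$

## A.4 Proof of Theorem 4.1(c) (Weights Bounded Above)

We use the restricted invertibility theorem of Spielman & Srivastava (2012) with parameter $1/2$. It states that a nonzero matrix $M$ with $N$ columns has a set of at least $\lfloor\|M\|_F^2/(4\|M\|_{\rm op}^2)\rfloor$ columns whose Gram matrix has smallest eigenvalue at least $\|M\|_F^2/(4N)$. Related applications appear in Javanmard & Zhang (2012) and Nikolov et al. (2013).

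**Lemma A.2.** *If $r\ge16k$, then $\sigma_r\le16h/k$.*

*Proof.* We may assume that $\sigma_r>0$, so $\operatorname{rank}Z>r$. Choose $J$ of size $r+1$ to maximize $\det G_J$. For $j\in J$, the projection $W$ onto the orthogonal complement of $\{z_i:i\in J\setminus\{j\}\}$ lies in $\mathcal W_r$. By maximality of the determinant,

$$\sigma_r\le\max_iz_i^\top Wz_i=z_j^\top Wz_j=1/(G_J^{-1})_{jj}.$$

Thus $\operatorname{Tr}G_J^{-1}\le(r+1)/\sigma_r$, and at least half of the eigenvalues of $G_J$ are at least $\sigma_r/2$. So $G_J\succeq(\sigma_r/2)\Pi$ for an orthogonal projection $\Pi$ of rank at least $(r+1)/2$.

Restricted invertibility applied to $\Pi$ gives $T\subseteq J$ with $|T|\ge2k$ and $G_T\succeq(\sigma_r/16)I$. At least $k$ entries of $\mathbf 1_T-x^T$ equal $1$. Hence $h\ge k\sigma_r/16$. $\square$

Use $W=W_1$ in (QP). By the lemma, every $y$ with $\|y\|_1\le k\xi$ has penalty at most

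$$\frac2r\,\sigma_r(k\xi)^2\le\frac{32\xi^2k}r\,h.\tag{8}$$

If $\eta\le\xi$, a minimizer for $v_k^*$ is such a vector and is feasible for (QP). This proves the second assertion.

For the first, let $y$ minimize $f$ over $\mathcal Y=\{y\in[0,\xi]^n:\sum_iy_i\le k\xi\}$. This $y$ is feasible for (QP). Put $e=Z(\mathbf 1-y)$, $T=\{i:\langle e,z_i\rangle>0\}$ and $x=x^T$. The positive part $x^+$ belongs to $\mathcal Y$. Optimality of $y$ and the inclusion $\operatorname{supp}x\subseteq T$ give

$$\langle e,Zy\rangle\ge\langle e,Zx^+\rangle\ge\langle e,Zx\rangle.$$

Also $\langle e,Z\mathbf 1\rangle\le\langle e,Z\mathbf 1_T\rangle$. Hence $\|e\|^2\le\langle e,Z(\mathbf 1_T-x)\rangle\le\|e\|\sqrt h$, so $f(y)\le h$. Adding (8) completes the proof. $\square$

## A.5 Proof of Theorem 4.2 (Hardness)

We use the following consequence of Foster et al. (2015, Proposition 6, with $\delta=1/2$). There are a constant $c_0>0$ and an integer $s=s(N)\le N$ with the following property, where $\gamma=2^{c_0\sqrt{\log N}}$. Under our assumption on SAT, no randomized quasi-polynomial algorithm distinguishes between these two cases for Boolean vectors $\psi_1,\dots,\psi_N$ of length polynomial in $N$:

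- **Yes:** the all-ones vector $\mathbf 1$ is a sum of at most $s$ of the $\psi_j$.
- **No:** $\mathbf 1$ has distance greater than $1$ from the span of any fewer than $\gamma s$ of the $\psi_j$.

We take $N$ to be sufficiently large throughout.

### A.5.1 An Encoding That Survives Deletions

Let $w=\lceil\log_2N\rceil$. Since $\binom{2w}w\ge N$, there are distinct $w$-subsets $S_1,\dots,S_N$ of $[2w]$. Draw independent uniform signs $\theta_1,\dots,\theta_N$. For $t$ in the grid $\mathcal G=[N]^{2w}$, define

$$P(t)=\sum_{j=1}^N\theta_j\psi_j\prod_{l\in S_j}t_l .$$

Polynomials of this kind, decoded along lines, are standard in locally decodable codes (see Woodruff & Yekhanin, 2005). The random signs prevent the encoding from creating new sparse solutions. Put

$$M=s(w+1),\qquad k'=\lfloor s\sqrt\gamma\rfloor .$$

Both numbers are at most $N^2$.

**Lemma A.3.** *In the Yes case, let $\mathcal E\subseteq\mathcal G$ have more than $w^2N^{2w-1}$ points. Then $\mathbf 1=\sum_{l=1}^M\lambda_lP(t^{(l)})$ for some $t^{(l)}\in\mathcal E$, not necessarily distinct, and some $|\lambda_l|\le1$.*

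*Proof.* Fix $j$, and partition $\mathcal G$ into maximal progressions with step $\mathbf 1_{S_j}$. The first point of each progression has a coordinate in $S_j$ equal to $1$. So there are at most $wN^{2w-1}$ progressions, and one of them contains $w+1$ points of $\mathcal E$.

The polynomial $u\mapsto P(t+u\mathbf 1_{S_j})$ has degree at most $w$, and its $u^w$ coefficient is $\theta_j\psi_j$. This coefficient equals the divided difference at those $w+1$ points. The nodes are distinct integers, so the coefficients of the divided difference have absolute value at most $1$. Sum over the indices $j$ in the solution, and pad with zero coefficients. $\square$

**Lemma A.4.** *In the No case, with probability $1-o(1)$, every $\lambda\in\mathbb R^{\mathcal G}$ with $\|\lambda\|_0\le k'$ and $\|\lambda\|_\infty\le N^{11}$ satisfies*

$$\Big\|\sum_t\lambda_tP(t)-\mathbf 1\Big\|\ge\frac1{4N}.$$

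*Proof.* We use a quantitative form of the counting argument of Odlyzko (1988). Fix $\lambda$. Then $\sum_t\lambda_tP(t)=\sum_j\theta_jy_j\psi_j$, where the $y_j$ do not depend on the signs. Select indices one at a time, as long as some $y_j\psi_j$ has distance greater than $1/(2N)$ from the span of the vectors already selected.

Suppose that fewer than $\gamma s$ indices are selected. For all signs, the sum is then within $1/2$ of their span. Its distance from $\mathbf 1$ therefore exceeds $1/2$.

Otherwise, condition on the signs of the unselected indices. Two different sign patterns on the selected indices give sums more than $1/N$ apart, as one sees from the last selected index at which they differ. So at most one pattern gives a sum within $1/(2N)$ of $\mathbf 1$. In both cases,

$$\Pr\Big[\Big\|\sum_t\lambda_tP(t)-\mathbf 1\Big\|\le\frac1{2N}\Big]\le2^{-\gamma s}.$$

For all signs and all $t$, we have $\|P(t)\|\le P_{\max}$ with $P_{\max}=2^{O(\log^2N)}$. Rounding the entries of $\lambda$ toward zero to multiples of $1/(4Nk'P_{\max})$ changes the sum by at most $1/(4N)$. There are $2^{O(k'\log^2N)}$ rounded vectors, counting the choice of support. Since $k'\log^2N=o(\gamma s)$, a union bound finishes the proof. $\square$

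### A.5.2 The Matrix Product

For $t\in\mathcal G$ and $\alpha\in\{\pm1,\dots,\pm N\}$, let

$$\phi_{t,\alpha}=\big(M\alpha P(t)-\mathbf 1,\ \ N^{-6}\mathbf e_{t,\alpha}\big),$$

where the $\mathbf e_{t,\alpha}$ are distinct standard basis vectors. Let $Q=\lceil N^8\max_{t,\alpha}\|\phi_{t,\alpha}\|^2\rceil$. Take $B$ to be a row of ones, and give $A$ the columns

$$a_{i,t,\alpha}=\big(1,\ \ N^3\,\mathbf e_i\otimes\phi_{t,\alpha}\big),\qquad i\in[Q].$$

Then $G=A^\top A$ and $n=2QN^{2w+1}$. The whole instance has size $2^{O(\log^2N)}$. Set $k=2M$. Since $\log n=O(\log^2N)$, we have $\lceil k\log^cn\rceil\le k'$.

The columns with a common $i$ form a *block*. Let $A'$ be $A$ without its first row. Different blocks are orthogonal in $A'$, so every index set $T$ satisfies

$$\|A'\mathbf 1_T\|\le N^3\sqrt Q\cdot\frac nQ\max_{t,\alpha}\|\phi_{t,\alpha}\|\le\frac nN.\tag{9}$$

**The No case.** Assume the conclusion of Lemma A.4. Let $x\in\mathbb R^n$ be $k'$-sparse, and let $\kappa_i$ be the sum of its entries in block $i$. We claim that

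$$\Big\|\sum_{t,\alpha}x_{i,t,\alpha}\phi_{t,\alpha}\Big\|\ge\frac{|\kappa_i|}{4N}.$$

We may assume that $\kappa_i\ne0$. If some entry in the block exceeds $N^6|\kappa_i|$ in absolute value, the second component of $\phi$ gives the claim. Otherwise put $\lambda_t=M\sum_\alpha\alpha x_{i,t,\alpha}/\kappa_i$. This vector is $k'$-sparse, and $|\lambda_t|\le2N^{10}\le N^{11}$. The first component of the sum equals $\kappa_i(\sum_t\lambda_tP(t)-\mathbf 1)$, so Lemma A.4 gives the claim.

At most $k'\le N^2$ of the $\kappa_i$ are nonzero. Hence

$$\Big|\sum_i\kappa_i\Big|\le N\Big(\sum_i\kappa_i^2\Big)^{1/2}\le\frac4N\|A'x\|.$$

Let $E=\|A(\mathbf 1-x)\|$. The first row gives $n\le E+|\sum_i\kappa_i|$, and (9) gives $\|A'x\|\le E+n/N$. Thus $n\le E+\frac4N(E+n/N)$, and

$$v_{k'}^*(\mathbb R^n,G)\ge(1-o(1))\,n^2.\tag{10}$$

**The Yes case.** Fix an index set $T$. Call $t$ *double* in block $i$ if $T$ contains $(i,t,\alpha)$ and $(i,t,\alpha')$ with $\alpha\ne\alpha'$. Call it *opposite* if one can choose $\alpha>0>\alpha'$. For such a pair and any $|\lambda|\le1$, consider the respective weights

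$$\beta=\frac{\lambda-\alpha'}{M(\alpha-\alpha')},\qquad\beta'=\frac{\alpha-\lambda}{M(\alpha-\alpha')}.$$

They satisfy $\beta+\beta'=1/M$ and $M(\alpha\beta+\alpha'\beta')=\lambda$. Both have absolute value at most $2N/M$. Both are nonnegative when $\alpha>0>\alpha'$.

Suppose that some block has more than $w^2N^{2w-1}$ double points. Apply Lemma A.3 to these points, and add up the weights above for $l=1,\dots,M$. The result is a $k$-sparse vector $x$, supported in $T$ and in that block, with

$$\sum x_{i,t,\alpha}=1,\qquad\sum x_{i,t,\alpha}\big(M\alpha P(t)-\mathbf 1\big)=0,\qquad\|x\|_1\le4N.$$

It follows that $\|A'x\|\le4/N^2$. By (9),

$$\big\|A(\mathbf 1_T-|T|\,x)\big\|\le2n/N.\tag{11}$$

If some block has more than $w^2N^{2w-1}$ opposite points, then (11) holds with $x\ge0$. This applies in particular to the full index set.

In the remaining cases we use $x=0$, whose residual has norm at most $|T|+n/N$.

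- A point that is not double contributes at most one of its $2N$ columns to $T$. If no block has enough double points, then $|T|\le n/(2N)+nw^2/N$.
- A point that is not opposite contributes at most half of its columns. If no block has enough opposite points, then $|T|\le n/2+nw^2/N$.

Altogether,

$$h_k^*(\mathbb R_+^n,G)\le\Big(\frac14+o(1)\Big)n^2,\qquad h_k^*(\mathbb R^n,G)\le\frac{n^2}N,\qquad v_k^*(\mathbb R_+^n,G)\le\frac{n^2}N.\tag{12}$$

**Conclusion.** Enlarging $\Omega$ cannot increase $v_k^*$ or $h_k^*$. In each of the three cases of the theorem, (12) forces a correct output to satisfy $U\le(1-\varepsilon/5)n^2$ on Yes instances. On No instances, (10) forces $U\ge(1-o(1))n^2$ with probability $1-o(1)$ over the signs. The median of several runs would therefore distinguish the two cases in randomized quasi-polynomial time, which is a contradiction. $\square$

## A.6 Proof of Proposition 5.1 (Separation)

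In any partial product, two nonnegative weights reproduce the $\mathbf e_1$ and $\mathbf e_2$ components exactly. Hence $h_2^*(\mathbb R_+^n,G)\le n/2$. Theorem 4.1(b) with $\varepsilon=1$ gives $q_r^*\le5n/2$ for $K=\mathbb R_+^n$. Passing to $K=\mathbb R^n$ only enlarges the feasible set of (QP).

A uniform subset of size $s\le k$ misses all copies of $\sqrt t\,\mathbf e_1$ with probability at least $2^{-n}$. By (1), $u_k^*\ge2^{-n}t(n/4)^2$, which tends to infinity.

The nonzero eigenvalues of $G$ are $tn/4$, with multiplicity two, and $1$, with multiplicity $n/2$. For $j\le k$, the right side of (3) is therefore at least $(n/k)(n/2-k)\ge n^2/(4k)$. As $t\to\infty$, the sum of the first two terms of (2) tends to

$$\frac n2\cdot\frac{\binom{n/2}{k-1}}{\binom{n/2}{k-2}}=\frac n2\cdot\frac{n/2-k+2}{k-1}>\frac{n^2}{8k}.$$

Finally, let $x$ be $k$-sparse with $\mathbb Ex=\mathbf 1$, and let $x'$ consist of its last $n/2$ entries. The Cauchy–Schwarz and Jensen inequalities give

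$$\mathbb Ef(x)\ge\mathbb E\|x'\|^2-\frac n2\ge\frac{(n/2)^2}k-\frac n2\ge\frac{n^2}{8k}.\qquad\square$$
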